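# Rounding Uniformly over Bounded Data in Semilinear Hyperbolic Mixed-Integer Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a relaxed control of a semilinear hyperbolic system in one space dimension can be rounded to a single switching control that is accurate for all initial and boundary data in a ball of $L^\infty$. Sum-up rounding does not achieve this. We prove that a randomized rounding does, for any number of Lipschitz, nonvanishing, time-independent speeds, smooth switched source terms, and horizons on which the solutions stay uniformly bounded. For strictly hyperbolic systems and relaxed controls of bounded variation, the worst-case error decays like a power of the step size. For two speeds this power is $1/2$ up to a logarithm, and it cannot be increased in general. Examples with smooth coefficients show that even the best rounding may converge arbitrarily slowly without strict hyperbolicity, and that a positive relaxation gap may remain if the speeds depend on time.

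## 1. Introduction

An open-loop switching schedule for a pipeline, a canal or a road is fixed before the inflows and the exact initial state are known. Often only bounds on these data are available, and the schedule has to be judged by its worst case. Hyperbolic dynamics do not smooth the data. A rapidly switching control can therefore resonate with an incoming wave, and a schedule that is accurate for one scenario may be useless for another.

A standard approach to mixed-integer optimal control is to convexify the discrete decision, solve the relaxed problem and round the result. For ordinary differential equations, Sager, Bock and Diehl [19] bound the state error by the integrated difference of the two controls, which sum-up rounding makes of the order of the step size $h$. Hante and Sager [15] treat semilinear evolution equations. Hante [14] obtains the order $h$ for semilinear hyperbolic systems with piecewise $W^{1,1}$ data, with a constant involving derivatives of the relaxed solution. Manns and Kirches [17] prove convergence without differentiability assumptions. These results concern fixed data. Continuous dependence extends the convergence to compact sets of data, but not to bounded ones.

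We settle the question of uniformity over bounded data for the type of system studied in [14]. Under Hypothesis 3 below (Lipschitz, nonvanishing speeds $\lambda_i(x)$, a smooth source and uniformly bounded solutions), we show that one randomized rounding has the following properties.

- Its expected worst-case error tends to zero for every measurable relaxed control. The data need no regularity and may be chosen after the rounded control is known.
- For strictly hyperbolic systems and relaxed controls of bounded variation, this error is $O(h^\gamma)$, where $\gamma>0$ depends only on the number of speeds. For two speeds it is $O(\sqrt{h\log(1/h)})$.
- It always satisfies the bound on the integrated control difference used in [14], so the first order estimate for regular data is retained.

The proof leads to integrals of a random function of time against a product of arbitrary bounded waves, one for each characteristic family. Discrete analogues with linear phases, which correspond to constant speeds, were estimated by Christ [6], Frantzikinakis, Lesigne and Wierdl [10], and Briët and Gopi [5]. For curved characteristics, compensated compactness was established under nonresonance conditions for three families by Joly, Métivier and Rauch [16] and, with further hypotheses, for four analytic families by Christ [7]. We need any number of families, with phases that are only $C^{1,1}$ and may be resonant. The usual induction by differencing [3] relies on lowering the degree of the phases and is not available. Our main tool, Lemma 6, replaces it by a Cauchy–Schwarz scheme that works for arbitrary bounded phases and uses only invariance under time translations. Proposition 15 shows that the result is false without this invariance.

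Section 2 states the problem and the rounding procedure. Section 3 contains the estimates and, in Proposition 9, their consequence for robust optimal control. Section 4 applies them to switched wave coupling and gives the lower bounds. Section 5 concludes.

## 2. Problem Formulation and the Rounding Approach

Let $L,T>0$, $\Omega_T=[0,T]\times[0,L]$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with continuous functions $\lambda_i\colon[0,L]\to\mathbb R\setminus\{0\}$. Let $U$ be a normed space and let $v^1,\dots,v^M$, $M\ge2$, be the discrete control values. As in [14], we consider

$$y_t+\Lambda(x)y_x=\sum_{j=1}^M\beta_j(t)f(y,u(t),v^j)\quad\text{on }\Omega_T,\tag{1}$$

$$y^{\rm in}(t)=G\,y^{\rm out}(t)+d(t),\qquad y(0,\cdot)=\bar y,\tag{2}$$

with $G\in\mathbb R^{n\times n}$. Here $y_i^{\rm in}$ is the trace of $y_i$ at $x=0$ if $\lambda_i>0$ and at $x=L$ if $\lambda_i<0$, and $y_i^{\rm out}$ is its trace at the other end.

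A *relaxed control* is a measurable map $\beta\colon[0,T]\to[0,1]^M$ with $\sum_j\beta_j=1$. It is an *integer control* if its values are the coordinate vectors $\mathbf e_j$.

The characteristics of the $i$-th family are the level sets of $t-\phi_i(x)$, where

$$\phi_i(x)=\int_0^x\frac{dx'}{\lambda_i(x')}.$$

A solution is a bounded measurable function $y$ that satisfies (2) almost everywhere and whose $i$-th component is Lipschitz and satisfies the $i$-th equation of (1) along almost every such curve.

Fix $R>0$. A *scenario* is a triple $\xi=(\bar y,d,u)$ such that the components of $\bar y$ and $d$ are measurable and bounded by $R$, and $u\colon[0,T]\to U$ has supremum norm and total variation at most $R$. The quantity of interest is

$$\operatorname{gap}(\alpha,\beta)=\sup_\xi\ \sup_{t\in[0,T]}\|y(t;\alpha,\xi)-y(t;\beta,\xi)\|_{L^1(0,L)}.$$

For $N\in\mathbb N$ let $h=T/N$, and call $[(k-1)h,kh)$ the $k$-th cell. Let $\bar\beta$ be the function obtained by averaging $\beta$ over each cell. We identify cellwise constant controls with $N\times M$ matrices. An entry is *fractional* if it lies in $(0,1)$, and a row is *undecided* if it has a fractional entry.

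**Rounding procedure.** Start with $X=\bar\beta$. In stage $k=1,\dots,N$, repeat the following move as long as at least $M$ of the rows $1,\dots,k$ are undecided.

1. By some fixed rule, choose a matrix $D\ne0$ with zero row and column sums that is supported on the fractional entries of the rows $1,\dots,k$.
2. Let $a,b>0$ be maximal such that $X+aD$ and $X-bD$ have nonnegative entries. Replace $X$ by $X+aD$ with probability $b/(a+b)$, and by $X-bD$ otherwise.

In the final stage $N+1$, replace each undecided row $X_l$ by $\mathbf e_j$ with probability $X_{lj}$. Call the result $\alpha^N$. We write $\mathcal F_k$ for the $\sigma$-algebra generated by the first $k$ stages and $X^{(k)}$ for the matrix after stage $k$, with $X^{(0)}=\bar\beta$.

**Lemma 1.** *The procedure is well defined and produces an integer control. Moreover:*

*(i) $X^{(k)}=\mathbb E[\alpha^N\mid\mathcal F_k]$, and the rows $l>k$ of $X^{(k)}$ are those of $\bar\beta$.*

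*(ii) After stage $k$, at most $M-1$ of the rows $l\le k$ are undecided. Decided rows never change, and each stage changes at most $M$ rows.*

*(iii) Every outcome satisfies*

$$\max_j\sup_{t\in[0,T]}\Big|\int_0^t(\alpha^N_j-\beta_j)\,ds\Big|\le(M-1)h.\tag{3}$$

*Proof.* If $p\ge M$ rows are undecided, they contain at least $2p$ fractional entries. The conditions on the row and column sums have rank at most $p+M-1<2p$, so $D$ exists. Each move has mean zero, keeps the rows in the simplex and reduces the number of fractional entries. This gives termination, (i) and (ii).

The column sums over the first $k$ rows are the same for $X^{(k)}$ and $\bar\beta$, and $\alpha^N$ differs from $X^{(k)}$ in at most $M-1$ of these rows. This proves (3) for $t=kh$. Within a cell the integral is monotone, because $\alpha_j^N$ is constant there with value $0$ or $1$. ∎

**Remark 2.** The procedure needs at most $M^2$ moves per stage and does not use $\Lambda$, $f$ or $G$. Its ingredients are known. It combines the counting argument of Beck and Fiala [2] with the unbiased moves of pivotal sampling [8] and dependent rounding [11]. See also [9] for unbiased roundings with small errors on initial intervals. Our contribution is the estimate of its effect on (1).

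## 3. A-priori Estimates on the Worst-Case Gap

We work under the following assumptions.

**Hypothesis 3.**

*(i) The speeds $\lambda_i$ are Lipschitz continuous and vanish nowhere.*

*(ii) For all $j$ and $\rho>0$, the map $u\mapsto f(\cdot,u,v^j)$ is Lipschitz from $\{\|u\|\le R\}$ to $C^{2n+1}([-\rho,\rho]^n;\mathbb R^n)$.*

*(iii) There is $R'$ such that, for all relaxed controls and scenarios, the solution exists on $[0,T]$ and takes values in $[-R',R']^n$.*

By the usual fixed point argument along characteristics [4], solutions are unique, and (iii) follows from (i) and (ii) if $T$ is small. It holds for every $T$ if $f$ grows at most linearly in $y$, uniformly in $u$. Constants $C$ may depend on $\Lambda,f,G,M,L,T,R,R'$, but not on $N$, the relaxed controls or the scenario.

We first identify the norm in which the rounding error has to be measured. For $w\in L^\infty(0,T)$, extended by zero, set

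$$[w]_\Lambda=\sup_{g_1,\dots,g_n}\Big|\frac1L\int_0^L\!\!\int_0^T w(t)\prod_{i=1}^ng_i(t-\phi_i(x))\,dt\,dx\Big|,\qquad \|w\|_\Lambda=\sup_{0\le\tau\le T}[w1_{[0,\tau]}]_\Lambda,\tag{4}$$

where the $g_i\colon\mathbb R\to[-1,1]$ are Borel functions. For vector-valued $w$ we take the maximum over the components. The choice $g_i=1$ gives the quantity in (3), so that

$$\sup_\tau\Big|\int_0^\tau w\,dt\Big|\le\|w\|_\Lambda\le\|w\|_{L^1}.\tag{5}$$

**Lemma 4.** *Let $b_i\colon\Omega_T\to\mathbb C$ be measurable, bounded by $A_i$, and Lipschitz in $t$ with constant $B_i$ along almost every characteristic of the $i$-th family. Let $c\colon[0,T]\to\mathbb C$ have bounded variation. Then, for $0\le\tau\le T$,*

$$\Big|\int_{\Omega_\tau}w(t)c(t)\prod_{i=1}^nb_i\,dx\,dt\Big|\le2^{n+1}L\,\big(\sup|c|+\operatorname{TV}(c)\big)\prod_{i=1}^n(A_i+TB_i)\,\|w\|_\Lambda.$$

*Proof.* Let $b_i^0(\sigma)$ be the value of $b_i$ at the point where the curve $t-\phi_i(x)=\sigma$ enters $\Omega_T$. Let $b_i^1(s,\sigma)$ be the derivative of $b_i$ along this curve at time $s$. Extend both functions by zero. Almost everywhere we have

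$$b_i(t,x)=b_i^0(t-\phi_i(x))+\int_0^T1_{\{s<t\}}\,b_i^1(s,t-\phi_i(x))\,ds,\qquad c(t)=c(0+)+\int_{(0,T)}1_{\{s<t\}}\,dc(s).$$

Insert these formulas, expand the product and integrate first in $(t,x)$. Each inner integral has the form (4), with complex $g_i$ and with $w$ restricted to a time interval $I$. We have $[w1_I]_\Lambda\le2\|w\|_\Lambda$, and splitting the $g_i$ into real and imaginary parts costs a factor $2^n$. ∎

**Theorem 5.** *Assume Hypothesis 3. For relaxed controls $\alpha,\beta$ and any scenario $\xi$, the difference $z=y(\cdot\,;\alpha,\xi)-y(\cdot\,;\beta,\xi)$ satisfies*

$$\sup_{t}\|z(t)\|_{L^1(0,L)}+\|z^{\rm out}\|_{L^1(0,T)}\le C\|\alpha-\beta\|_\Lambda.\tag{6}$$

*Conversely, let $M=2$, $R\ge1$, $G=0$ and $f(y,u,v^{1,2})=\pm y_1\cdots y_{n-1}\mathbf e_n$. Then the supremum over $\xi$ of the left side is at least $C^{-1}\|\alpha-\beta\|_\Lambda$.*

*Proof.* Write $y=y(\cdot\,;\beta,\xi)$ and $w=\alpha-\beta$. Then $z(0)=0$, $z^{\rm in}=Gz^{\rm out}$ and

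$$z_t+\Lambda z_x=F:=\sum_j\alpha_j\big(f(y+z,u,v^j)-f(y,u,v^j)\big)+\sum_jw_jf(y,u,v^j).\tag{7}$$

Fix $\tau$. Define functions $q_i$ on $\Omega_\tau$, constant along the $i$-th characteristics, by

$$q_i(\tau,x)=|\lambda_i(x)|\operatorname{sgn}z_i(\tau,x),\qquad q^{\rm out}=G^\top q^{\rm in}+\operatorname{sgn}z^{\rm out},$$

with the sign taken componentwise. These conditions determine $q$ backward in time in steps of length $\min_i|\phi_i(L)|$, so $|q_i|\le C$. We extend $q_i$ to $\Omega_T$ along characteristics, with value zero on those that miss $\Omega_\tau$.

Integrate the $i$-th equation of (7) along $t-\phi_i(x)=\sigma$, multiply by $q_i$, integrate in $\sigma$ and sum over $i$. We have $d\sigma=dx/|\lambda_i|$ at fixed $t$ and $d\sigma=dt$ at fixed $x$. The terms containing $G$ cancel, which leaves

$$\|z(\tau)\|_{L^1}+\|z^{\rm out}\|_{L^1(0,\tau)}=\sum_i\int_{\Omega_\tau}\frac{q_i}{|\lambda_i|}F_i\,dx\,dt.\tag{8}$$

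The first sum in (7) contributes at most $C\int_0^\tau\|z(t)\|_{L^1}dt$.

For the second sum, multiply $f_i(\cdot,u(t),v^j)$ by a smooth cutoff that equals one on $[-R',R']^n$ and expand it in a Fourier series on a larger cube. By Hypothesis 3(ii) we obtain, for a fixed $\kappa>0$ and all $y\in[-R',R']^n$,

$$f_i(y,u(t),v^j)=\sum_{m\in\mathbb Z^n}c_m(t)\prod_{l=1}^ne^{\mathrm i\kappa m_ly_l},\qquad \sup|c_m|+\operatorname{TV}(c_m)\le C(1+|m|)^{-2n-1}.$$

Apply Lemma 4 with $b_i=q_i|\lambda_i|^{-1}e^{\mathrm i\kappa m_iy_i}$ and $b_l=e^{\mathrm i\kappa m_ly_l}$ for $l\ne i$. The right side of (1) is bounded and $\lambda_i$ is Lipschitz, so $A_l+TB_l\le C(1+|m|)$ for all $l$. Since $\sum_m(1+|m|)^{-n-1}<\infty$, the second sum contributes at most $C\|w\|_\Lambda$ to (8). Gronwall's lemma gives (6).

For the converse, let $g_1,\dots,g_n$ be as in (4). Choose the data so that $y_i=g_i(t-\phi_i(x))$ for $i<n$. Then $F_n=2w_1y_1\cdots y_{n-1}$, and the derivative of $|\lambda_n|z_n$ along its characteristics is $|\lambda_n|(F_n+\lambda_n'z_n)$. With $p=g_n(t-\phi_n(x))$, the same integration as before gives

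$$\int_{\Omega_\tau}pF_n=\int_0^L(pz_n)(\tau,x)\,dx+\int_0^\tau(|\lambda_n|pz_n)^{\rm out}\,dt-\int_{\Omega_\tau}\lambda_n'pz_n.$$

The right side is bounded by $C$ times the left side of (6). Taking the supremum over $\tau$ and the $g_i$ finishes the proof. ∎

It remains to estimate $\|\alpha^N-\bar\beta\|_\Lambda$. The $g_i$ may oscillate on scales much finer than $h$, so they cannot simply be discretized. We eliminate them instead.

In the next two lemmas, $\mu$ is any Borel probability measure on $[0,L]$, $\nu\ge1$, and $\phi_1,\dots,\phi_\nu$ are any bounded Borel functions. We put $\phi_0=0$. We define $[\cdot]_\mu$ and $\|\cdot\|_\mu$ by (4), with $\nu$ factors and with $d\mu$ in place of $dx/L$.

Let $I_0$ be a one-point set and $I_{k+1}=I_k\times\{0,1\}$. We define families $\mathcal C_k$ of maps $c\colon I_k\to\{0,\dots,k\}$ recursively. The family $\mathcal C_0$ consists of the only such map. The family $\mathcal C_{k+1}$ consists of the maps $c^\epsilon$, for $c\in\mathcal C_k$ and $\epsilon\in\{0,1\}^{I_k}$, given by

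$$c^\epsilon(a,\epsilon_a)=c(a),\qquad c^\epsilon(a,1-\epsilon_a)=k+1\qquad(a\in I_k).$$

Both $c$ and $\epsilon$ can be read off from $c^\epsilon$. Hence $\mathcal C_k$ has

$$Q_k=2^{2^k-1}$$

distinct elements. Each $c\in\mathcal C_k$ vanishes at exactly one point $o(c)$, and $o(c^\epsilon)=(o(c),\epsilon_{o(c)})$. For $\mathbf x=(x_a)_{a\in I_k}$ put

$$\Phi_c(\mathbf x)=\sum_{a\in I_k}\phi_{c(a)}(x_a).$$

**Lemma 6.** *For every bounded real Borel function $w$ vanishing outside $[0,T]$,*

$$[w]_\mu^{Q_\nu}\le C\int\!\!\int_{\mathbb R}\ \prod_{c\in\mathcal C_\nu}w\big(t-\Phi_c(\mathbf x)\big)\,dt\,d\mu^{I_\nu}(\mathbf x),\tag{9}$$

*where $C$ depends only on $\nu$, $T$ and $\max_i\sup|\phi_i|$.*

*Proof.* We use the box inequality of Gowers [12], see also [13, Appendix B], which follows from one application of Cauchy–Schwarz per variable. Let $I$ have $m\ge1$ elements, let $P(\mathbf x)$ be real and bounded, and let $b_a(\mathbf x)\in[-1,1]$ be independent of $x_a$ for each $a\in I$. Then

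$$\Big|\int P\prod_{a\in I}b_a\,d\mu^I\Big|^{2^m}\le\int\prod_{\epsilon\in\{0,1\}^I}P\big((x_{a,\epsilon_a})_{a\in I}\big)\,d\mu^{I\times\{0,1\}}.\tag{10}$$

Fix $g_1,\dots,g_\nu$. For $k=0,\dots,\nu$ set

$$W_k(t,x)=w(t)\prod_{i>k}g_i(t-\phi_i(x)),\qquad S_k=\int\!\!\int_{\mathbb R}\prod_{c\in\mathcal C_k}W_k\big(t-\Phi_c(\mathbf x),x_{o(c)}\big)\,dt\,d\mu^{I_k}.$$

Then $S_0$ is the integral in the definition of $[w]_\mu$, and $S_\nu$ is the integral in (9). Since $Q_\nu=\prod_{k<\nu}2^{2^k}$, it suffices to show

$$|S_k|^{2^m}\le CS_{k+1},\qquad m=|I_k|=2^k,\quad 0\le k<\nu.\tag{11}$$

In $S_k$, write $W_k(t,x)=W_{k+1}(t,x)\,g_{k+1}(t-\phi_{k+1}(x))$ and substitute $t=s+\sum_{a\in I_k}\phi_{k+1}(x_a)$. In the factor belonging to $c$, the argument of $g_{k+1}$ becomes

$$s+\sum_{a\ne o(c)}\big(\phi_{k+1}(x_a)-\phi_{c(a)}(x_a)\big).$$

This expression does not depend on $x_{o(c)}$. For fixed $s$, the product of all factors $g_{k+1}$ therefore has the form $\prod_ab_a$ required in (10). The product of the other factors is

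$$P_s(\mathbf x)=\prod_{c\in\mathcal C_k}W_{k+1}\Big(s+\sum_{a\in I_k}\big(\phi_{k+1}(x_a)-\phi_{c(a)}(x_a)\big),\,x_{o(c)}\Big).$$

It vanishes for $s$ outside a fixed bounded interval. Hölder's inequality in $s$ and (10) give

$$|S_k|^{2^m}\le C\int\!\!\int_{\mathbb R}\prod_{\epsilon\in\{0,1\}^{I_k}}P_s\big((x_{a,\epsilon_a})_a\big)\,ds\,d\mu^{I_{k+1}}.$$

Now substitute $s=t-\sum_a\big(\phi_{k+1}(x_{a,0})+\phi_{k+1}(x_{a,1})\big)$. The first argument of the factor indexed by $(c,\epsilon)$ becomes

$$t-\sum_a\phi_{k+1}(x_{a,1-\epsilon_a})-\sum_a\phi_{c(a)}(x_{a,\epsilon_a})=t-\Phi_{c^\epsilon}(\mathbf x),$$

and its second argument is $x_{o(c^\epsilon)}$. The last integral thus equals $S_{k+1}$, which proves (11). ∎

The expectation of the right side of (9) is controlled by the concentration function

$$\omega(h)=\max_{0\le i<l\le\nu}\ \sup_{r\in\mathbb R}\ \mu\{x:|\phi_i(x)-\phi_l(x)-r|\le h\}.$$

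**Lemma 7.** *Let $w=\alpha^N_j-\bar\beta_j$ for some $j$. Then*

$$\mathbb E\|w\|_\mu\le2\big(\mathbb E[w]_\mu^p\big)^{1/p}+Mh\qquad\text{for all }p\ge2,\tag{12}$$

$$\mathbb E\|w\|_\mu\le C\,\omega(h)^{1/Q_\nu}+Mh,\tag{13}$$

*where $C$ depends only on $M$ and the quantities named in Lemma 6.*

*Proof.* Let $w^{(k)}=\mathbb E[w\mid\mathcal F_k]$. For $kh\le\tau\le(k+1)h$, Lemma 1 shows that $w1_{[0,\tau]}-w^{(k)}$ is bounded by one and supported on at most $M$ cells. Hence $\|w\|_\mu\le\max_k[w^{(k)}]_\mu+Mh$. Since $[\cdot]_\mu$ is a seminorm, $[w^{(k)}]_\mu$ is a nonnegative submartingale. Doob's inequality gives (12).

For $t$ in the $k$-th cell, let $Z(t)$ be the union of this cell and the earlier cells that are undecided after stage $k-1$. This random set is $\mathcal F_{k-1}$-measurable and consists of at most $M$ cells. For $t\notin[0,T)$ let $Z(t)=\emptyset$.

Consider fixed points $t_c\in[0,T)$, $c\in\mathcal C_\nu$. Let $t_{c'}$ be a largest one, and let it lie in cell $k$. The event

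$$A=\{t_c\notin Z(t_{c'})\text{ for all }c\ne c'\}$$

belongs to $\mathcal F_{k-1}$. On $A$, all other points lie in earlier cells that are already decided. Thus $1_A\prod_{c\ne c'}w(t_c)$ is $\mathcal F_{k-1}$-measurable, while $\mathbb E[w(t_{c'})\mid\mathcal F_{k-1}]=0$ by Lemma 1(i). As $|w|\le1$, we conclude that

$$\Big|\mathbb E\prod_cw(t_c)\Big|\le\sum_{c\ne c'}\mathbb P\big(t_c\in Z(t_{c'})\big),\tag{14}$$

where we now sum over all ordered pairs. This bound also holds if some point lies outside $[0,T)$, since the product then vanishes.

Put $t_c=t-\Phi_c(\mathbf x)$ and integrate (14). After the substitution $s=t_{c'}$, the pair $(c,c')$ contributes

$$\mathbb E\int_0^T\mu^{I_\nu}\{\mathbf x:s+\Phi_{c'}(\mathbf x)-\Phi_c(\mathbf x)\in Z(s)\}\,ds.$$

There is an index $a$ with $c(a)\ne c'(a)$. Integrating first in $x_a$ bounds this contribution by $TM\omega(h)$. Lemma 6 now yields $\mathbb E[w]_\mu^{Q_\nu}\le C\omega(h)$, and (13) follows from (12). ∎

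We return to the phases $\phi_i$ of the system (1) and state the main result.

**Theorem 8.** *Assume Hypothesis 3(i), and let*

$$\varepsilon_N=\sup_\beta\ \mathbb E\|\alpha^N-\bar\beta\|_\Lambda,$$

*where the supremum runs over all relaxed controls.*

*(a) We have $\varepsilon_N\to0$ as $N\to\infty$.*

*(b) Suppose that any two of the functions $\lambda_i$ are either identical or nowhere equal, and let $\nu$ be the number of distinct ones. Then $\varepsilon_N\le CN^{-\gamma}$ with $\gamma=2^{1-2^\nu}$.*

*(c) If in addition $\nu\le2$, then $\varepsilon_N\le C\sqrt{\log(N+1)/N}$.*

*Proof.* It suffices to treat one component $w=\alpha_j^N-\bar\beta_j$.

(a) For each pair $i<l$, split $[0,L]$ into the level sets of $\phi_i-\phi_l$ that have positive measure and the remaining set. The common refinement of these partitions is countable. Let $A_1,A_2,\dots$ be its members of positive measure, and let $\mu_r$ be normalized Lebesgue measure on $A_r$. Then

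$$\|w\|_\Lambda\le\sum_r\frac{|A_r|}{L}\,\|w\|_{\mu_r},\qquad\|w\|_{\mu_r}\le T.$$

On $A_r$, each difference $\phi_i-\phi_l$ is either constant or has a distribution without atoms. In the first case the two corresponding factors in (4) can be merged into one. After all such mergers, the differences of the remaining phases have no atoms. The same holds for $\phi_i-\phi_0=\phi_i$, which is strictly monotone. The concentration function of the remaining phases therefore tends to zero with $h$. By (13), $\sup_\beta\mathbb E\|w\|_{\mu_r}\to0$ for each $r$, and dominated convergence gives (a).

(b) Merge the factors with identical speeds. For $0\le i<l\le\nu$, the derivative of $\phi_i-\phi_l$ is then continuous and nowhere zero. Hence $\omega(h)\le Ch$ for normalized Lebesgue measure, and (13) applies.

(c) Adding a speed can only increase the norm, so we may assume $\nu=2$. Let $I$ be a bounded interval containing all values of $t-\phi_i(x)$ on $\Omega_T$. The integral in (4) is a bilinear form $\langle K_wg_1,g_2\rangle$ on $L^2(I)$, and $[w]_\Lambda\le|I|\,\|K_w\|$. Cauchy–Schwarz in $x$ gives $\|K_w\|\le C\|w\|_{L^1}$. The map $(t,x)\mapsto(t-\phi_1(x),t-\phi_2(x))$ is injective with Jacobian bounded away from zero. Changing variables shows that the Hilbert–Schmidt norm of $K_w$ is at most $C\|w\|_{L^2}$.

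Let $H_w=\begin{pmatrix}0&K_w\\K_w^*&0\end{pmatrix}$, and let $\|\cdot\|_p$ be the Schatten norm for an even integer $p\ge2$. Each martingale increment $\Delta_k=w^{(k)}-w^{(k-1)}$ is bounded by one and supported on at most $M$ cells. The two operator bounds, applied to $\Delta_k$, give

$$\|H_{\Delta_k}\|_p\le\|H_{\Delta_k}\|^{1-2/p}\|H_{\Delta_k}\|_2^{2/p}\le Ch^{1-1/p},$$

with $C$ independent of $p$.

We now use the smoothness of Schatten norms [20, 1], whose proof for even $p$ is short. For self-adjoint $A,B$ and $\varphi(s)=\operatorname{tr}(A+sB)^p$, Hölder's inequality gives $\varphi''\le p(p-1)\varphi^{1-2/p}\|B\|_p^2$. Hence $(\varphi^{2/p})''\le2(p-1)\|B\|_p^2$. If $\varphi$ has a zero, then $A$ is a multiple of $B$ and this bound is immediate. For fixed $A$ and random $B$ of mean zero, Taylor's formula yields

$$\mathbb E\|A+B\|_p^2\le\|A\|_p^2+(p-1)\,\mathbb E\|B\|_p^2.$$

Applying this conditionally in each of the $N+1$ stages, we obtain

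$$\mathbb E[w]_\Lambda^2\le Cp(N+1)h^{2-2/p}\le CpN^{-1+2/p}.$$

Choose $p=2\lceil\log(N+1)\rceil$ and use (12) with exponent $2$. ∎

Theorems 5 and 8 together justify relaxation and rounding for worst-case problems.

**Proposition 9.** *Assume Hypothesis 3. For every relaxed control $\beta$,*

$$\mathbb E\operatorname{gap}(\alpha^N,\beta)\le C\big(\varepsilon_N+\|\beta-\bar\beta\|_{L^1}\big)\longrightarrow0.\tag{15}$$

*If $\beta$ has bounded variation, the second term is $O(1/N)$, so the rates of Theorem 8(b) and (c) hold for the gap under the assumptions stated there.*

*Further, let $J$ be Lipschitz with respect to the $L^1$-norm on states with values in $[-R',R']^n$. Let $\mathcal D\times\mathcal U$ be any nonempty set of scenarios, where $\mathcal D$ consists of pairs $(\bar y,d)$ and $\mathcal U$ of controls $u$. Then*

$$\inf_{u\in\mathcal U,\ \beta}\ \sup_{(\bar y,d)\in\mathcal D}J\big(y(T;\beta,\bar y,d,u)\big)$$

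*has the same value whether $\beta$ ranges over all relaxed controls or over the integer controls with finitely many switches.*

*Proof.* The inequality in (15) follows from (5), (6) and the triangle inequality. Cell averages converge in $L^1$, and $\|\beta-\bar\beta\|_{L^1}\le h\operatorname{TV}(\beta)$. For fixed $u$, the worst-case costs of $\alpha^N$ and $\beta$ differ by at most a constant times $\operatorname{gap}(\alpha^N,\beta)$. For each $N$, some outcome has a gap no larger than the expected one. ∎

**Remark 10.** Suppose that the components split into groups and that each $f_i$ depends only on the components in the group of $i$, as on a network. Then the proof of (6) only involves products within one group, whatever the matrix $G$ is. Thus $\|\cdot\|_\Lambda$ may be replaced by the largest of the norms of the groups. In particular, for $\beta$ of bounded variation, the gap has the rate of Theorem 8(c) on every network of strictly hyperbolic $2\times2$ systems satisfying Hypothesis 3. The Jin–Xin system of [14], with a fixed relaxation parameter and a horizon as in Hypothesis 3(iii), is an example with one group.

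**Remark 11.** Convergence persists if Hypothesis 3(ii) is weakened to Lipschitz continuity of $f$ in $(y,u)$ on bounded sets. In the last sum of (7), mollify $f$ in $y$ at a scale $\delta\le1$. The right side of (6) becomes $C(\delta+\delta^{-2n-1}\|\alpha-\beta\|_\Lambda)$. Optimizing $\delta$ gives $C\|\alpha-\beta\|_\Lambda^{1/(2n+2)}$.

## 4. Application to Switched Wave Coupling

We test the estimates on the linear system

$$\partial_ty_1+\lambda_1(x)\partial_xy_1=0,\qquad\partial_ty_2+\partial_xy_2=v(t)y_1,\qquad v(t)\in\{-1,1\},\tag{16}$$

with $T=L=1$ and $G=0$. The data of $y_2$ vanish, and those of $y_1$ are unknown but bounded by one. Thus $y_1=g(t-\phi_1(x))$ for an arbitrary $g$ with $|g|\le1$. With $\theta(x)=\phi_1(x)-x$ we have

$$y_2(1,1-\sigma)=\int_0^{1-\sigma}v(\sigma+x)\,g(\sigma-\theta(x))\,dx,\qquad0<\sigma<1.\tag{17}$$

The aim is to minimize

$$V(v)=\sup_{|g|\le1}\|y_2(1,\cdot)\|_{L^1}.$$

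The relaxed control $\beta=(\frac12,\frac12)$ attains the value zero. Let $V_N$ be the infimum of $V$ over all integer controls with at most $N$ switches, placed at arbitrary times. By Proposition 9, $V_N\to0$ for every Lipschitz $\lambda_1$ without zeros.

**Proposition 12.** *Let $\lambda_1=-1$. The sum-up roundings $v^h$ of $\beta=(\frac12,\frac12)$ on uniform grids satisfy $\liminf_{h\to0}V(v^h)\ge2/\pi^2$. On the other hand, there are constants $c,C>0$ such that, for $N\ge1$,*

$$cN^{-1/2}\le V_N\le C\sqrt{\log(N+1)/N}.$$

*Proof.* Here (17) equals $\int_\sigma^1v(t)g(2t-\sigma)\,dt$. Sum-up rounding alternates between the two modes, so $v^h(t)=\pm\operatorname{sgn}\sin(\pi t/h)$. For $g(\sigma)=\cos(\pi\sigma/(2h))$ we obtain

$$y_2(1,1-\sigma)=\pm\frac2\pi(1-\sigma)\sin\frac{\pi\sigma}{2h}+O(h).$$

The $L^1$-norm of this function tends to $2/\pi^2$.

The upper bound on $V_N$ follows from Proposition 9. For the lower bound, let $v$ have at most $N$ switches and put $\delta=1/(8N)$. Let $g$ take independent uniform random signs on consecutive intervals of length $2\delta$. For $\sigma<\frac12$, these intervals correspond to at least $4N-1$ complete intervals of length $\delta$ in the range $\sigma<t<1$. On at least $2N$ of them $v$ is constant. Khintchine's inequality gives $\mathbb E|y_2(1,1-\sigma)|\ge c\,\delta\sqrt N$. Integrating over $0<\sigma<\frac12$ proves the claim. ∎

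The remaining examples use a function adapted from the classical construction of Kronecker sets [18, Chapter 5]. Let $E\subset[0,1]$ be the Smith–Volterra–Cantor set, which has measure $\frac12$. Let $P_k$ be the leftmost of the $2^k$ intervals that remain after $k\ge1$ steps of its construction. Then $P_k\subset[0,\frac12]$ and $|E\cap P_k|=2^{-k-1}$.

**Lemma 13.** *For any positive numbers $\eta_k$ there is $\theta\in C^\infty([0,1])$ with $\theta(0)=0$, $0\le\theta'\le1$ and $\theta\le\eta_k$ on $P_k$ for all $k$, such that every real $W\in L^1(0,1)$ satisfies*

$$\limsup_{\zeta\to\infty}\int_0^1W(x)\cos(\zeta\theta(x))\,dx=\int_E|W|\,dx.\tag{18}$$

*Proof.* Enumerate the gaps of $E$ generation by generation. Let $\psi_l$ be smooth, positive on the $l$-th gap, zero elsewhere, and of integral one. We set $\theta(x)=\sum_lc_l\int_0^x\psi_l$, with positive, rationally independent numbers $c_l$ chosen recursively.

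Suppose that $c_1,\dots,c_m$ have been chosen. Removing the first $m$ gaps leaves intervals $K_0,\dots,K_m$, ordered from left to right. The $m$-th partial sum of $\theta$ has a constant value $a_p$ on $K_p$. The numbers $a_1,\dots,a_m$ are rationally independent, because $a_0=0$ and the differences $a_p-a_{p-1}$ are $c_1,\dots,c_m$ in some order. By Kronecker's theorem, for each $\epsilon\in\{-1,1\}^m$ there is $\zeta_\epsilon\ge m$ such that

$$|\cos(\zeta_\epsilon a_p)-\epsilon_p|\le1/m,\qquad p=1,\dots,m.$$

Put $b_m=\min\{\eta_m,\ 1/(m\max_\epsilon\zeta_\epsilon)\}$. We choose each $c_l$ so small that $c_l\|\psi_l\|_{C^l}\le2^{-l}$ and $c_l\le2^{-l}b_m$ for all $m<l$.

Then $\theta$ is smooth, $0\le\theta'\le1$ and $\sum_{l>m}c_l\le b_m$. All gaps in $P_k$ have index greater than $k$, so $\theta\le\eta_k$ on $P_k$. Moreover, $|\cos(\zeta_\epsilon\theta)-\epsilon_p|\le2/m$ on $K_p$ for $p\ge1$. If $\epsilon_p$ is the sign of $\int_{E\cap K_p}W$, it follows that

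$$\int_EW\cos(\zeta_\epsilon\theta)\,dx\ge\sum_{p=1}^m\Big|\int_{E\cap K_p}W\,dx\Big|-\frac2m\|W\|_{L^1}-\int_{K_0}|W|\,dx.$$

As $m\to\infty$, the largest length of the $K_p$ tends to zero, so the right side tends to $\int_E|W|$.

Finally, $\theta'>0$ on each gap. A change of variables, the Riemann–Lebesgue lemma and dominated convergence show that the integral over $[0,1]\setminus E$ tends to zero as $\zeta\to\infty$. This proves (18). ∎

Our first use of this function shows that Theorem 8(a) admits no general rate, whatever rounding is used.

**Proposition 14.** *For every sequence $r_N\to0$ there is $\lambda_1\in C^\infty([0,1];[\frac12,1])$ such that the system (16) satisfies $V_N\ge r_N$ for all large $N$.*

*Proof.* Choose $N_1<N_2<\cdots$ such that $r_N\le\frac3{32}2^{-k-1}$ for $N\ge N_k$. Apply Lemma 13 with $\eta_k=1/(16N_{k+1})$ and put $\lambda_1=1/(1+\theta')$. Then $\phi_1(x)-x=\theta(x)$, as in (17).

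Let $N_k\le N<N_{k+1}$, and let $v$ have at most $N$ switches. Extend $v$ by zero for $t>1$. Divide $[0,\frac12)$ into $4N$ intervals $I_l$ of length $\delta=1/(8N)$, and set

$$g(\sigma)=\sum_l\epsilon_l1_{I_l}(\sigma)e^{\mathrm i\zeta_l\sigma}$$

with signs $\epsilon_l$ and real frequencies $\zeta_l$. The real and imaginary parts of $g$ are admissible, so the function (17) has $L^1$-norm at most $2V(v)$. Integrate it against $\overline g$, take the real part and average over all signs. This gives

$$2V(v)\ge\sum_l\int_0^1W_l(x)\cos(\zeta_l\theta(x))\,dx,\qquad W_l(x)=\int_{I_l\cap(I_l+\theta(x))}v(\sigma+x)\,d\sigma.$$

The frequencies can be chosen separately for each $l$. Hence (18) yields $2V(v)\ge\int_E\sum_l|W_l|\,dx$.

For $x\in P_k$ we have $0\le\theta(x)\le\delta/2$ and $I_l+x\subset[0,1]$. At least $3N$ of the intervals $I_l+x$ contain no switch, and for these $|W_l(x)|\ge\delta/2$. Thus $\sum_l|W_l|\ge3/16$ on $P_k$, and

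$$V(v)\ge\tfrac3{32}|E\cap P_k|\ge r_N.\qquad∎$$

The second use shows that Proposition 9 fails for time-dependent speeds, even if they are smooth and strictly separated.

**Proposition 15.** *Let $T=1$, $L=2$, $G=0$, and let $\theta$ be any function from Lemma 13. Consider*

$$\partial_ty_1-\partial_xy_1=0,\qquad\partial_ty_2+(3+\theta'(t))\partial_xy_2=0,\qquad\partial_ty_3+\partial_xy_3=v(t)y_1y_2,$$

*with zero data for $y_3$ and smooth data bounded by one for $y_1,y_2$. The relaxed control $v=0$ gives $y_3=0$ for all such data. Every measurable $v\colon[0,1]\to\{-1,1\}$ satisfies*

$$\sup_{\rm data}\|y_3(1,\cdot)\|_{L^1}\ge\frac1{2\pi}.$$

*Proof.* Take $y_1=\cos(\zeta(x+t))$ and $y_2=\cos(\zeta(x-3t-\theta(t)))$. For $0<\sigma<1$, integration along $x=\sigma+t$ gives

$$y_3(1,1+\sigma)=\frac12\operatorname{Re}\Big(e^{2\mathrm i\zeta\sigma}\int_0^1v(t)e^{-\mathrm i\zeta\theta(t)}dt\Big)+\frac12\int_0^1v(t)\cos\big(\zeta(4t+\theta(t))\big)\,dt.$$

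The last integral tends to zero by the Riemann–Lebesgue lemma. By (18), the modulus of the first integral has upper limit at least $|E|=\frac12$. Finally, $\int_0^1|\cos(2\zeta\sigma+a)|\,d\sigma\to2/\pi$ uniformly in $a$. The upper limit of $\|y_3(1,\cdot)\|_{L^1}$ is therefore at least $\frac12\cdot\frac12\cdot\frac2\pi$. ∎

## 5. Conclusions

Under Hypothesis 3, relaxation remains exact when one switching schedule has to serve all bounded data. The relevant measure of the rounding error is the norm (4), which sum-up rounding need not make small. A randomized rounding makes it small while keeping the classical bound (3). Time independence of the speeds cannot be dropped from the convergence result, and a rate requires some separation of the speeds.

Two quantitative questions remain open here. For two speeds, our upper and lower bounds differ by a factor $\sqrt{\log N}$. For three or more speeds, we do not know the optimal exponent, and we expect the one in Theorem 8(b) to be far from it.
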